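\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Authenticated partial correction over AV-MACs:\\ sum capacity via forgery cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

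\begin{abstract}
We study the rates at which $\gamma$ partial correction is possible over a $t$-user arbitrarily varying multiple-access channel (AV-MAC), for deterministic codes, average error, and all users at positive rate. We first prove a converse for the binary adder and Gaussian channels. We then give a coding scheme in which the receiver decodes the adversary's forged codewords and cancels them. For the binary adder channel whose adversary adds a symbol from $\{0,\ldots,\ell\}$, this determines the sum capacity for all $t$ and $\gamma$: exactly when $\ell=1$, and to within an absolute constant for every $\ell$. For the Gaussian AV-MAC, it determines the sum capacity exactly and the capacity region to within a total of $t$ bits, unless the adversary's power equals the sum of the $t-\lceil\gamma t\rceil+1$ smallest user powers. The scheme also yields a single-letter inner bound for finite AV-MACs satisfying a non-confusability condition.
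\end{abstract}

\begin{IEEEkeywords}
arbitrarily varying multiple-access channel, partial correction, authentication, sum capacity, successive cancellation
\end{IEEEkeywords}

\section{Introduction}

In an arbitrarily varying multiple-access channel (AV-MAC), several users send messages to one receiver while an adversary chooses the channel state. When every message must be recovered, the two-user capacity region is known from \cite{J81,G90,AC99,PS19}. Its interior is empty if the adversary can \emph{symmetrize} even one user, that is, make a forged codeword look as plausible as the transmitted one \cite{CN88}. Authentication \cite{KK18} asks for less: a receiver that detects an attack may discard everything. Related models in which a user is the adversary are surveyed in \cite{CDS26}.

Beemer, Graves, Kliewer, Kosut and Yu \cite{BGKKY20} introduced an intermediate goal, \emph{$\gamma$ partial correction}. Under attack, the receiver must recover at least $u=\lceil\gamma t\rceil$ of the $t$ messages and may discard the rest. Which messages survive is not fixed in advance. Koepke, Schnell, St.Pierre and Beemer \cite{KSSB24} gave necessary conditions for positive rates and a scheme for lengthening short zero-error codes. They also studied such codes for the adder channel $W^+_{t,\ell}$, and named inner bounds on the capacity region as an open direction. These works exhibit positive rates but do not determine how large the rates can be.

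In this paper we address that question. Write $k=t-u$, let $H_r$ be the entropy of the Binomial$(r,1/2)$ distribution, and let $C_\Sigma$ be the supremum of the sum rate when all rates are positive.
\begin{enumerate}[(1)]
\item For $W^+_{t,1}$ with $k\geq1$, we show that
\[
C_\Sigma=H_{t+1}-H_{k+1}+H_k .
\]
For $W^+_{t,\ell}$ with any $1\le\ell\le k$, we determine $C_\Sigma$ to within an absolute constant. No positive tuple is achievable when $\ell>k$ (Theorem \ref{thm:adder}).
\item For the Gaussian AV-MAC with arbitrary user powers, we determine $C_\Sigma$ exactly and the region of positive rates to within a total of $t$ bits. The one excluded case is that the adversary's power equals the sum of the $k+1$ smallest user powers (Theorem \ref{thm:gauss}).
\item For finite AV-MACs satisfying a single-letter non-confusability condition, we give a single-letter inner bound that needs no zero-error code (Theorem \ref{thm:inner}).
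\end{enumerate}
For the two-user adder channel of \cite{BGKKY20}, the sum capacity is about $1.311$ bits, whereas an extension of the length-three code used there carries at most $2/3$ of a bit. The capacity region of this channel is not convex. To our knowledge, these are the first sum capacities determined for partial correction.

One idea explains the formulas. A forgery that makes a user ambiguous is as easy to decode as the codeword it imitates. The receiver can therefore subtract both without knowing which is genuine, and this removes part of the adversary's signal. If users are decoded in order, user $j$ is needed only when at least $j-u$ earlier users are ambiguous. It then faces only the power left over after those forgeries. Our converse shows that every code contains an ordering of this kind.

Several ingredients come from earlier work. Decoding by comparing explanations of the output goes back to \cite{CN88,CN91}. The cost of multiple forgeries appears in list decoding \cite{H97,HK19,N13}, and our Definition \ref{def:confusion} is a relative of the two-user list configurations of Cai \cite{C16}. Lemma \ref{lem:forge} is in the spirit of the deletion method \cite{JR04}, and Lemma \ref{lem:flat} plays the role of wringing \cite{A82}. Once the ordering is found, the converse reduces to a degraded interference channel, whose Gaussian sum capacity is known \cite{S78,JV10,T11}. Our layered codes follow \cite{RU96,ETW08}.

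Section \ref{sec:prelims} fixes notation. Section \ref{sec:converse} proves necessary conditions on rate tuples, and Section \ref{sec:scheme} presents the coding scheme. Sections \ref{sec:adder} and \ref{sec:gauss} are case studies of the adder and Gaussian channels, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}

Logarithms are natural. Let $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$, $\C(x)=\frac12\ln(1+x)$ and $H_0=0$. For vectors of length $n$ we use the \emph{normalized} inner product $\ip{\x}{\y}=\frac1n\sum_i x_iy_i$, and $\|\x\|^2=\ip{\x}{\x}$. Throughout, $t\ge2$, $\gamma\in(0,1]$, $u=\lceil\gamma t\rceil$ and $k=t-u$.

A finite AV-MAC is a memoryless channel $W(y|x_1,\ldots,x_t,s)$ with finite alphabets and a no-adversary state $s_0$. The adversary knows the code but not the messages, which are independent and uniform.

\begin{defn}[\cite{BGKKY20,KSSB24}]
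A code has deterministic encoders $\x_j:[M_j]\to\mathcal X_j^n$ and a decoder whose $j$th output lies in $[M_j]\cup\{0\}$. Under the no-adversary sequence $\s_0$, decoding succeeds if all $t$ outputs are correct. Under any other state sequence, it succeeds if every nonzero output is correct and at least $u$ outputs are nonzero. A tuple $(R_1,\ldots,R_t)$ is \emph{achievable} if there are codes with $\frac1n\ln M_j\to R_j$ whose average failure probability, maximized over state sequences, tends to zero.
\end{defn}

A user with only one message is corrected for free, so tuples with a zero coordinate belong to a smaller problem. We let $\mathscr C^+$ be the closure of the set of achievable tuples with all coordinates positive. The \emph{sum capacity} $C_\Sigma$ is the largest coordinate sum in $\mathscr C^+$, or zero if $\mathscr C^+$ is empty.

\begin{defn}
The \emph{adder channel} $W^+_{t,\ell}$, $\ell\geq 1$, has inputs in $\{0,1\}$, states in $\{0,\ldots,\ell\}$, and output $Y=X_1+\cdots+X_t+S$. The \emph{Gaussian AV-MAC} has output $\Y=\x_1+\cdots+\x_t+\s+\mathbf G$, where $\|\x_j\|^2\le P_j$, $\|\s\|^2\le\Lambda$, and $\mathbf G$ has independent $\mathcal N(0,\sigma^2)$ coordinates. The parameters $P_j,\Lambda,\sigma^2$ are positive. In both channels $\s_0=\mathbf 0$.
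\end{defn}

We write $P_B=\sum_{j\in B}P_j$ and $P_{>j}=\sum_{h>j}P_h$, and use similar subscripts for other sums and tuples.

An \emph{ordering} is a relabeling of the users by $1,\ldots,t$. Given an ordering, let $\tau_j$ be the sum of the $(j-u)^+$ smallest of $P_1,\ldots,P_{j-1}$, and put
\begin{equation}
\ell_j=\bigl(\ell-(j-u)^+\bigr)^+,\qquad \nu_j=\sigma^2+(\Lambda-\tau_j)^+ .
\end{equation}
Both sequences are nonincreasing. They measure the noise that can remain after $(j-u)^+$ of the first $j-1$ users have been forged. Let $\tau^*$ be the sum of the $k+1$ smallest of all the powers. Finally, let $U_d$ be uniform on $\{0,\ldots,d-1\}$, and let $d_j$ be the largest power of two not exceeding $\ell_j+1$.

\section{Necessary conditions on rate tuples}
\label{sec:converse}

Fix codes achieving a positive rate tuple over the adder channel or the Gaussian AV-MAC. The set of corrected users may vary with the messages, the noise and the attack, so Fano's inequality does not apply directly to any user. We will find a constant fraction of the message tuples on which the users behave according to one ordering. First we remove correlations from the codebooks.

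\begin{lem}
\label{lem:flat}
For $\eta,P>0$ there is $c(\eta,P)>0$ with the following property. Every finite family of vectors with $\|\x\|^2\le P$ has a subfamily, of relative size at least $c(\eta,P)$, whose uniformly chosen member $\X$ satisfies
\[
\E\ip{\X-\E\X}{\w}^2\le\eta\|\w\|^2\quad\text{for all }\w.
\]
\end{lem}

\begin{proof}
Suppose the inequality fails for a unit vector $\w$. Put $\xi=\ip{\X-\E\X}{\w}$ and $b=2\sqrt P$. Since $|\xi|\le b$ and $\E\xi=0$, we have $\E\xi^+=\E(-\xi)^+\ge\eta/(2b)$. Hence each of the parts $\{\xi>0\}$ and $\{\xi\le0\}$ has relative size at least $\eta/(2b^2)$, and its mean is at distance at least $\eta/(2b)$ from $\E\X$. By the law of total variance, passing to one of the two parts lowers $\E\|\X-\E\X\|^2$ by at least $\eta^2/(4b^2)$. This can be repeated at most $4b^2P/\eta^2$ times.
\end{proof}

Apply the lemma to each codebook, with $P_j=1$ for the adder channel, and discard the other messages. For fixed $\eta$ the rates are unchanged and the failure probability still vanishes. Let $\m_j$ be the message of user $j$, let $\X_j=\x_j(\m_j)$ have mean $\boldsymbol\mu_j$, and put $\tilde\X_j=\X_j-\boldsymbol\mu_j$. We have $\|\tilde\X_j\|^2\le P_j-2\ip{\tilde\X_j}{\boldsymbol\mu_j}$. Both $\ip{\tilde\X_j}{\boldsymbol\mu_j}$ and $\ip{\tilde\X_j}{\tilde\X_h}$, $h\ne j$, have second moment $O(\eta)$. So there is a function $\Delta\ge0$ of the messages with
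\begin{equation}
\label{eq:Delta}
\Bigl\|\sum_{j\in B}\tilde\X_j\Bigr\|^2\le P_B+\Delta\quad\text{for all }B\subseteq[t],\qquad \E\Delta=O(\sqrt\eta).
\end{equation}

We use the following attacks, in which the $\m'_j$ are independent copies of the messages.
\begin{itemize}
\item \emph{Adder channel.} For $|B|\le\ell$, attack $B$ sends $\sum_{j\in B}\x_j(\m_j')$ plus i.i.d.\ noise $U_d$, where $d$ is the largest power of two not exceeding $\ell-|B|+1$.
\item \emph{Gaussian channel.} Fix $\delta>0$ smaller than $\sigma^2/2$ and than every positive value of $\Lambda-P_B$. For $P_B<\Lambda$, attack $B$ sends $\sum_{j\in B}(\x_j(\m'_j)-\boldsymbol\mu_j)$ plus i.i.d.\ Gaussian noise of variance $\Lambda-P_B-\delta$. By \eqref{eq:Delta}, it violates the state constraint with probability $O(\sqrt\eta/\delta)+o(1)$.
\end{itemize}
A \emph{scenario} is one of these attacks or the absence of an adversary. Its \emph{residual noise} is the part of the output other than codewords and forgeries. The residual noises are totally ordered, in the sense that a larger one is a smaller one plus independent noise. For the adder channel this holds because $U_{2d}$ has the law of $U_d+dU_2$.

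Given an ordering, let $N_j$ be $U_{d_j}$ for the adder channel and $\mathcal N(0,\nu_j-2\delta)$ for the Gaussian channel. Let $\N_j$ consist of $n$ independent copies of $N_j$, independent of the messages.

\begin{lem}
\label{lem:order}
We have $\ell\le k$ for the adder channel and $\tau^*\ge\Lambda$ for the Gaussian channel. Moreover, if $\eta$ is small enough (given $\delta$) and $n$ is large, there are an ordering and a set $\Gamma$ of message tuples, of relative size at least a constant $c_t>0$ depending only on $t$, such that for messages uniform on $\Gamma$,
\begin{equation}
\label{eq:fano}
H(\m_j\mid \X_1+\cdots+\X_t+\N_j)=o(n)\qquad\text{for every }j\in[t].
\end{equation}
\end{lem}

\begin{proof}
In every scenario the decoder fails with probability at most $\varepsilon$, where $\varepsilon$ is as small as we like for small $\eta$ and large $n$. Under attack $B$, exchanging $\m_j$ and $\m_j'$ for $j\in B$ leaves the output unchanged. So the decoder outputs $\m_j'$ as often as $\m_j$, and user $j$ is corrected with probability at most $\varepsilon+o(1)$. Thus, except with probability $(t+1)\varepsilon+o(1)$, at least $u$ users \emph{outside} $B$ are corrected. This is impossible if $|B|=k+1$, which proves the first statement.

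There are at most $2^t+1$ scenarios. By Markov's inequality, for at least half of the message tuples $\ii$, the event just described has conditional probability at least $1/2$ under every attack, and so does full correction with no adversary. Put $c=2^{-t-1}$. Call a user \emph{visible} in a scenario if, given $\ii$, it is corrected with probability at least $c$. For these tuples, attack $B$ leaves at least $u$ users outside $B$ visible, by pigeonholing over the sets of size $u$. With no adversary, all users are visible.

Assign to each user a noisiest scenario in which it is visible. There are at most $(2^t+1)^t$ assignments, so one is shared by a set $\Gamma$ of the required size. Order the users by decreasing residual noise of their assigned scenarios.

Fix $j$, and let $B$ consist of $(j-u)^+$ users of smallest power in $[j-1]$. Then $[j-1]\setminus B$ has fewer than $u$ elements. If attack $B$ is defined, some user $h\ge j$ is therefore visible in it, so the scenario assigned to $j$ is at least as noisy as attack $B$. If it is not defined, then $d_j=1$, respectively $\nu_j=\sigma^2$. In either case, the residual noise assigned to $j$ is at least $U_{d_j}$, respectively has variance at least $\nu_j-\delta$.

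A receiver observing $\Y_j=\sum_h\X_h+\N_j$ can thus simulate that scenario by adding noise and forgeries, and then run the decoder. If $\chi(m|\y)$ is the probability that it outputs $m$ for user $j$, then
\[
\E[\chi(i_j|\Y_j)\mid\ii]\ge c\qquad\text{for all }\ii\in\Gamma .
\]

For the adder channel, let $D_m=\{\y:\chi(m|\y)\ge c/2\}$. Each $\y$ lies in at most $2/c$ of these sets, and $\Pr(\Y_j\in D_{i_j}\mid\ii)\ge c/2$. Given $\ii$, the coordinates of $\Y_j$ are independent. By the blowing-up lemma \cite{AGK76} (see \cite[Lemma 1.1]{LHV}), $\Y_j$ is within Hamming distance $n^{2/3}$ of $D_{i_j}$ with probability $1-o(1)$, uniformly in $\ii$. Each output is that close to only $e^{o(n)}$ sets $D_m$. Fano's inequality for lists gives \eqref{eq:fano}.

For the Gaussian channel we use smoothing, as in \cite{LHV}. Let $\N,\N'$ be independent centered i.i.d.\ Gaussian vectors with variances $\alpha,\delta$. Borell's reverse hypercontractive inequality \cite{B82} gives, for measurable $0\le\psi\le1$,
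\[
\E\ln\E[\psi(\N+\N')\mid\N]\ \ge\ \frac{\alpha+\delta}{\delta}\,\ln\E\psi(\N+\N').
\]
The simulation adds Gaussian noise of variance at least $\delta$, so the inequality applies with $\N=\N_j$ for each fixed $\ii$. It yields $H(\m_j|\Y_j)\le-\E\ln\chi(\m_j|\Y_j)\le(\nu_j/\delta)\ln(1/c)$.
\end{proof}

\begin{thm}
\label{thm:outer}
Let $(R_1,\ldots,R_t)$ be achievable with all coordinates positive. Then there is an ordering such that the following holds for every $A\subseteq[t]$. For the adder channel,
\begin{equation}
\label{eq:outer-adder}
\sum_{j\in A}R_j\le\max\sum_{j\in A}I\Bigl(X_j;\sum_{h\in A,\,h\ge j}X_h+U_{d_j}\Bigr),
\end{equation}
where the maximum is over independent binary inputs. For the Gaussian AV-MAC,
\begin{equation}
\label{eq:outer-gauss}
\sum_{j\in A}R_j\le\sum_{j\in A}\C\Bigl(\frac{P_j}{\nu_j+\sum_{h\in A,\,h>j}P_h}\Bigr).
\end{equation}
\end{thm}

\begin{proof}
Take $\Gamma$ from Lemma \ref{lem:order}, and let the messages be uniform on it. They need not be independent. We treat $A=[t]$ first. In the Gaussian case, entropies of outputs are differential entropies.

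Put $\Z_j=\sum_{h\ge j}\X_h$, and write $N_{j-1}=N_j+E_j$ with $E_j$ independent of $N_j$. Since $\ln|\Gamma|=n\sum_jR_j-o(n)$, the chain rule and \eqref{eq:fano} give
\begin{align*}
n\sum_jR_j-o(n)&\le\sum_j\bigl[H(\Z_j+\N_j|\m_{<j})-H(\Z_{j+1}+\N_j|\m_{\le j})\bigr]\\
&=H(\Z_1+\N_1)-H(\N_t)-\sum_{j\ge2}I(\mathbf E_j;\Z_j+\N_j+\mathbf E_j\mid\m_{<j}).
\end{align*}
The vector $\mathbf E_j$ has independent coordinates and is independent of the messages. So dropping the conditioning and splitting into coordinates can only decrease each mutual information. Therefore
\begin{equation}
\label{eq:Psi}
\sum_jR_j\le\frac1n\sum_{i=1}^n\Psi(\pi_i)+o(1),\qquad
\Psi=H(Z_1+N_1)-H(N_t)-\sum_{j\ge2}I(E_j;Z_j+N_j+E_j),
\end{equation}
where $\pi_i$ is the joint law of the inputs at time $i$.

\emph{Adder channel.} For a product law, $\Psi=\sum_jI(X_j;Z_j+N_j)$. We show that the $\pi_i$ are nearly product laws. Fix a nonempty $B\subseteq[t]$, a user $h\in B$, and signs $\epsilon_i$. Then
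\[
\frac1n\sum_i\epsilon_i\prod_{j\in B}\tilde X_{j,i}=\ip{\tilde\X_h}{\w},
\]
where $\|\w\|\le1$ and $\w$ does not depend on $\m_h$. For independent messages this has second moment at most $\eta$, so its mean on $\Gamma$ is at most $\sqrt{\eta/c_t}$. Choosing the signs suitably shows that the moments $\E_\Gamma\prod_{j\in B}\tilde X_{j,i}$ have average absolute value at most $\sqrt{\eta/c_t}$.

Now expand $\prod_j\mathbf 1\{X_{j,i}=x_j\}$ in the variables $\tilde X_{j,i}$. On average over $i$, the law $\pi_i$ is within $O(\sqrt\eta)$ of the product law with means $\mu_{j,i}$. As $\Psi$ is uniformly continuous, \eqref{eq:outer-adder} follows when $n\to\infty$ and then $\eta\to0$.

\emph{Gaussian channel.} Let $\alpha_j=\nu_j-2\delta$, and let $\theta_j$ be the variance of $Z_j$. The Gaussian law maximizes entropy, and is the worst additive noise for a Gaussian input, at given variance. Hence
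\[
\Psi\le\frac12\ln\frac{\theta_1+\alpha_1}{\alpha_t}+\sum_{j\ge2}\frac12\ln\frac{\theta_j+\alpha_j}{\theta_j+\alpha_{j-1}} .
\]
The right side is concave and nondecreasing in $(\theta_1,\ldots,\theta_t)$. By \eqref{eq:Delta}, the time average of $\theta_j$ on $\Gamma$ is at most $P_{\ge j}+\E\Delta/c_t$. Let $n\to\infty$, then $\eta\to0$, then $\delta\to0$, along a subsequence on which the ordering is constant. Regrouping the logarithms gives \eqref{eq:outer-gauss}.

For general $A$, condition on the messages outside $A$ and delete those users from the chain. We have $H(\m_A|\m_{[t]\setminus A})\ge n\sum_{j\in A}R_j-o(n)$, and the extra conditioning is dropped at the same step as before.
\end{proof}

\section{Forgery Cancellation Scheme}
\label{sec:scheme}

\subsection{Identifying the forgeries}

At high rates the adversary can correlate its state with codewords of its choice. We show that only boundedly many codewords need to be set aside for each state sequence.

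Consider independent random codewords $\x_v$, indexed by a finite set. Each message tuple $\ii$ selects a set $V(\ii)$ of at most $m$ indices. Let $\s$ range over a set of at most $e^{cn}$ state sequences. An observation $\omega$ is drawn from a law depending only on $\s$ and the selected codewords.

Given a set $F$ of indices, a \emph{test} declares an index $v\notin F\cup V(\ii)$ \emph{suspicious} if $\x_v$ lies in a certain set. This set may depend on $v,\s,\ii,F,\omega$ and the codewords indexed by $F\cup V(\ii)$.

\begin{lem}
\label{lem:forge}
Let $\epsilon>0$, $r=\lceil2(c+1)/\epsilon\rceil$ and $K=(m+1)r$. Suppose that, whenever $|F|\le K$ and for all values of the data above, the probabilities of the test sets sum over $v$ to at most $e^{-n\epsilon}$. Then with probability at least $1-e^{-n}$ the codebook has the following property. For every $\s$ there is a set $F(\s)$ of at most $K$ indices for which the probability, over $\ii$ and $\omega$, that some index is suspicious is at most $e^{-n\epsilon/2}$.
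\end{lem}

\begin{proof}
Fix $\s$ and start from $F=\emptyset$. In each round, draw a fresh pair $(\ii,\omega)$. If some index is suspicious, add the first such index and $V(\ii)$ to $F$; otherwise stop. Let $T(\s)$ be the probability, given the codebook, of completing $r$ rounds.

Take a union bound over the sequence of suspicious indices, exposing codewords in the order in which they are used. Each suspicious index lies outside $F\cup V(\ii)$, so its codeword is independent of everything exposed earlier. Thus $\E T(\s)\le e^{-nr\epsilon}$.

If no suitable $F(\s)$ exists, then $T(\s)\ge e^{-nr\epsilon/2}$. By Markov's inequality, this occurs for some $\s$ with probability at most $e^{cn-nr\epsilon/2}\le e^{-n}$.
\end{proof}

Both of our codes use the same kind of decoder. Each output has a set of \emph{explanations}, and each explanation includes a message tuple and a state sequence. The actual transmission will supply an explanation with probability tending to one, uniformly in the state. For each user, the decoder outputs the message on which all explanations agree, or $0$ if there is none.

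Call a family of explanations \emph{open} if it agrees on fewer than $u$ users or contains an explanation with state $\s_0$. It suffices to prove:
\begin{equation}
\label{eq:star}
\text{every open family of at most $t+1$ explanations of one output agrees on all users.}
\end{equation}
Indeed, keep the actual explanation and, for each disputed user, one explanation that differs from it on that user. This family disputes the same users as the full set. By \eqref{eq:star}, it agrees on at least $u$ users, and on all users if the state is $\s_0$. Every nonzero output is correct.

\subsection{Finite alphabets}

Fix an ordering and input distributions $p_1,\ldots,p_t$ of full support.

\begin{defn}
\label{def:confusion}
A \emph{confusion of depth $j$}, $0\le j\le t$, consists of disjoint lists $L_1,\ldots,L_j$ with union $L$, and between $1$ and $t+1$ \emph{hypotheses}. Each $v\in L_h$ carries a letter $x_v\in\mathcal X_h$. Hypothesis $a$ consists of a set $V_a$ containing one element of each list, and a kernel $q_a(s|x_{L\setminus V_a})$. We require that the sets $V_a$ cover $L$, and that
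\begin{equation}
\label{eq:confusion}
\sum_{s,\,x_{j+1},\ldots,x_t}q_a(s|x_{L\setminus V_a})\prod_{h>j}p_h(x_h)\;W(y|x_{V_a},x_{j+1},\ldots,x_t,s)
\end{equation}
is the same function of $(x_L,y)$ for every $a$. The confusion is \emph{open} if fewer than $u$ lists are singletons, or if some $q_a$ is concentrated on $s_0$.
\end{defn}

A hypothesis defines a joint law: all input letters are independent with their laws $p_h$, the state is drawn from $q_a$, and $Y$ is drawn from $W$ as in \eqref{eq:confusion}. Let $J_{j+1}$ be the infimum of $I(X_{j+1};Y|X_L)$ over all hypotheses of all open confusions of depth $j$. The conditioning includes the forged letters $X_{L\setminus V_a}$, and this is the cancellation step.

\begin{thm}
\label{thm:inner}
Suppose that every open confusion of depth $t$ has only singleton lists. Then every tuple with $0<R_j<J_j$ for all $j$ is achievable.
\end{thm}

\begin{proof}
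Choose $\epsilon>0$ with $R_j+2\epsilon<J_j$ for all $j$. Draw $\lceil e^{nR_j}\rceil$ codewords for user $j$, i.i.d.\ from $p_j$. Take $\omega$ to be the channel output $\y$.

Declare a codeword of user $j$ suspicious if its empirical mutual information with $(\y,(\x_v)_{v\in F\cup V(\ii)})$ exceeds $R_j+2\epsilon$. By the method of types, this has probability at most a polynomial in $n$ times $e^{-n(R_j+2\epsilon)}$. So Lemma \ref{lem:forge} applies for large $n$.

For $\eta>0$, call $(\ii,\s)$ an explanation of $\y$ if:
\begin{enumerate}[(i)]
\item $V(\ii)\cap F(\s)=\emptyset$, and no index is suspicious;
\item the joint type of the selected codewords, $\s$, the codewords indexed by $F(\s)$, and $\y$ is within $\eta$, in total variation, of the following law: the inputs have law $\prod_jp_j$ and are independent of the state and the letters indexed by $F(\s)$, the latter have their actual joint type, and the output is drawn from $W$.
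\end{enumerate}

We check that the actual transmission qualifies. Fix a tuple $\w$ consisting of a state sequence and at most $K$ input sequences. Consider the fraction of $\ii$ whose codewords have joint type with $\w$ farther than $\eta/2$ from the product of $\prod_jp_j$ and the type of $\w$. Its mean is $o(1)$, uniformly in $\w$. One codeword of user $j$ changes it by at most $1/M_j$. By McDiarmid's inequality, it exceeds its mean by $1/n$ with doubly exponentially small probability. There are only exponentially many $\w$, so with high probability the fraction is $o(1)$ for all of them. Combining this with conditional typicality of the output and Lemma \ref{lem:forge}, some codebook makes (i) and (ii) hold with probability $1-o(1)$, uniformly in $\s$.

We claim that \eqref{eq:star} holds once $\eta$ is below a threshold independent of $n$ and the codebook. Otherwise there is a sequence of counterexamples with $\eta\to0$. In each, index the explanations by $a$, and write $V^a=V(\ii^a)$ and $F^a=F(\s^a)$. Let $L_h$ be the set of indices selected for user $h$. Pass to a subsequence on which the lists, their intersections with each $V^a$ and $F^a$, and the reason for being open are constant up to relabeling. Arrange also that the joint type of all listed codewords, all states and $\y$ converges. We work with the limit law.

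We show by induction on $j$ that
\begin{equation}
\label{eq:induct}
L:=L_1\cup\cdots\cup L_j\subseteq V^a\cup F^a\quad\text{for every }a.
\end{equation}
This is trivial for $j=0$. Suppose it holds for $j$. Each $v\in L$ is selected by some explanation. By (ii) for that explanation, $X_v$ has the prescribed law and is independent of $X_{L\setminus\{v\}}$. So the letters $X_L$ are mutually independent.

Again by (ii), the conditional law of $Y$ given $X_L$ has the form \eqref{eq:confusion} for every $a$, with $q_a$ the conditional law of $S^a$ given $X_{L\setminus V^a}$. We thus have a confusion of depth $j$, and it is open because the family is.

If $j<t$, every $v\in L_{j+1}$ therefore satisfies
\[
I(X_v;X_L,Y)\ge J_{j+1}>R_{j+1}+2\epsilon.
\]
By \eqref{eq:induct}, such a $v$ would be suspicious for any explanation $a$ with $v\notin V^a\cup F^a$. This proves \eqref{eq:induct} for $j+1$.

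At $j=t$ we obtain an open confusion of depth $t$ with a list that is not a singleton, contrary to assumption.
\end{proof}

\subsection{The Gaussian channel}

Here we allow each user to split its power. A \emph{layering} is a sequence of layers $b=1,\ldots,m$, each with an owner $o(b)\in[t]$ and a power $Q_b>0$, such that $\sum_{o(b)=j}Q_b=P_j$ for each $j$. Given an ordering, put $j(b)=\min_{b'\ge b}o(b')$. All layers of the users in $[j(b)-1]$ then come before layer $b$.

\begin{thm}
\label{thm:layers}
Suppose $\tau^*>\Lambda$. For any ordering and layering, and any numbers
\[
0<r_b<\C\Bigl(\frac{Q_b}{Q_{>b}+\nu_{j(b)}}\Bigr),
\]
the tuple $R_j=\sum_{o(b)=j}r_b$ is achievable over the Gaussian AV-MAC.
\end{thm}

\begin{proof}
The hypotheses survive a slight scaling down of all user powers. We make this scaling and keep the same notation, which leaves a margin in the input constraints. Choose $\epsilon>0$ and $\rho_b>0$ with
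\begin{equation}
\label{eq:rho}
r_b+2\epsilon<-\tfrac12\ln(1-\rho_b^2),\qquad \rho_b^2<\frac{Q_b}{Q_{\ge b}+\nu_{j(b)}} .
\end{equation}

\emph{The code.} A message consists of one submessage of rate $r_b$ for each layer of its user. An index in layer $b$ is the tuple of the owner's submessages up to and including that layer. The indices thus form trees, whose roots are the first submessages. Each index in layer $b$ receives an independent codeword, uniform on the sphere $\|\x\|^2=Q_b$. A user sends the sum of its selected codewords, or $\mathbf0$ if that sum violates its constraint.

Fix a small $\eta>0$ and an $\eta$-net of exponential size in the ball $\|\s\|^2\le\Lambda$, containing $\mathbf 0$. Let $\s$ range over the net, and take $\omega$ to be the channel noise $\g$. Declare an index $v$ in layer $b$ suspicious if it is a root or has its parent in $F\cup V(\ii)$, and if for some $L\subseteq F\cup V(\ii)$,
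\[
\ip{\x_v}{\mathbf r}>\rho_b\|\x_v\|\,\|\mathbf r\|,\qquad\text{where }\ \mathbf r=\sum_{w\in V(\ii)}\x_w+\s+\g-\sum_{w\in L}\x_w .
\]
There are $O(e^{nr_b})$ eligible indices and boundedly many sets $L$. Each spherical cap has probability at most $(1-\rho_b^2)^{(n-1)/2}$. So Lemma \ref{lem:forge} applies for large $n$.

Call $(\ii,\s,\g)$ an explanation of $\y$ if $\|\y-\sum_{w\in V(\ii)}\x_w-\s-\g\|\le\eta$ and:
\begin{enumerate}[(i)]
\item no index is suspicious, and no index of $F(\s)$ lies in the same tree as a selected index;
\item $|\,\|\g\|^2-\sigma^2|\le\eta$, and each selected codeword, as well as $\g$, has inner product at most $\eta$ in absolute value with the others among these vectors, with $\s$, and with every codeword indexed by $F(\s)$.
\end{enumerate}
The outputs explained by a given $(\ii,\s)$ form a compact set, so the decoder is measurable. For small $\eta$, condition (ii) and the margin ensure that no user sends $\mathbf0$ in place of its sum.

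Each layer has exponentially many codewords. With high probability, its empirical second-moment matrix is therefore within $o(1)$ of $Q_b$ times the identity in Frobenius norm. The selected codeword then satisfies $\E\ip{\x}{\w}^2\le2Q_b\|\w\|^2/n$ for all $\w$. Inner products between selected codewords do not involve $\s$, and are small by averaging over the codebook. Also $|F(\s)|\le K$, while each user has exponentially many trees. So for some codebook, (i) and (ii) hold with probability $1-o(1)$, uniformly in $\s$. Replacing the actual state by a nearest net point gives the actual explanation.

\emph{Proof of \eqref{eq:star}.} Take an open family of at most $t+1$ explanations of $\y$, indexed by $a$, and define $V^a,F^a$ as before. Let $L_b$ be the set of indices selected in layer $b$. The constants in $O(\eta)$ below depend only on the channel and the layering.

We show by induction that $L:=L_1\cup\cdots\cup L_b\subseteq V^a\cup F^a$ for every $a$. Suppose this holds for some $b\ge0$, and put
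\[
\mathbf r=\y-\sum_{v\in L}\x_v,\qquad \mathbf f^a=\sum_{v\in L\setminus V^a}\x_v,\qquad \kappa=\sum_{b'\le b}(|L_{b'}|-1)Q_{b'} .
\]
Writing $\x^a_{b'}$ for the codeword selected by $a$ in layer $b'$, we have, up to a vector of norm at most $\eta$,
\begin{equation}
\label{eq:resid}
\mathbf r=\sum_{b'>b}\x^a_{b'}+\g^a+(\s^a-\mathbf f^a).
\end{equation}
Each $v\in L$ is selected by some explanation. Applying (ii) and \eqref{eq:resid} to that explanation shows that $\x_v$ has inner product $O(\eta)$ with $\mathbf r$ and with the other codewords of $L$. Hence, for \emph{every} $a$, we have $\|\mathbf f^a\|^2=\kappa+O(\eta)$ and $\ip{\mathbf r}{\mathbf f^a}=O(\eta)$. By \eqref{eq:resid} and (ii), the latter gives $\ip{\s^a-\mathbf f^a}{\mathbf f^a}=O(\eta)$. Consequently
\begin{align}
\|\s^a-\mathbf f^a\|^2&=\|\s^a\|^2-\kappa+O(\eta),\label{eq:cancel}\\
\|\mathbf r\|^2&=Q_{>b}+\sigma^2+\|\s^a\|^2-\kappa+O(\eta).\label{eq:power}
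\end{align}

Consider a disputed user whose layers all lie among the first $b$. Take two explanations that give it different messages. The last index of one belongs to the set $F^a$ of the other. By (i) they use different trees, so they differ in every layer of this user. The user therefore contributes at least its full power to $\kappa$.

Let $b<m$ and $j=j(b+1)$. If the family agrees on fewer than $u$ users, at least $(j-u)^+$ users in $[j-1]$ are disputed, so $\kappa\ge\tau_j$. Otherwise some $\s^a=\mathbf0$. In both cases \eqref{eq:power} gives
\[
\|\mathbf r\|^2\le Q_{>b}+\nu_j+O(\eta).
\]
On the other hand, \eqref{eq:resid} gives $\ip{\x_v}{\mathbf r}=Q_{b+1}+O(\eta)$ for all $v\in L_{b+1}$. The parent of $v$, if any, lies in $L$. By \eqref{eq:rho}, for small $\eta$ the index $v$ would be suspicious for any $a$ with $v\notin V^a\cup F^a$. This completes the induction.

At $b=m$, equation \eqref{eq:cancel} gives $\kappa\le\|\s^a\|^2+O(\eta)$ for all $a$. Agreement on fewer than $u$ users would force $\kappa\ge\tau^*>\Lambda$, which is impossible for small $\eta$. So some $\s^a=\mathbf0$. Then $\kappa=O(\eta)$, which forces $\kappa=0$, and the family agrees on all users.
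\end{proof}

\section{Adder Channel Case Study}
\label{sec:adder}

In this section $Z_j=X_j+\cdots+X_t$.

\subsection{Evaluating the inner bound}

\begin{lem}
\label{lem:adder-inner}
Let $\ell\le k$, and let all $p_j$ be uniform. Then $W^+_{t,\ell}$ satisfies the hypothesis of Theorem \ref{thm:inner}, and
\[
J_j\ \ge\ \min_N I(X_j;Z_j+N)\ \ge\ \frac1{2(t-j+1+\ell^2)},
\]
where $N$ is independent of the inputs and takes values in $\{0,\ldots,\ell_j\}$.
\end{lem}

\begin{proof}
Consider a confusion of depth $j$, and put $f=|L|-j$. Under hypothesis $a$,
\[
Y-\sum_{v\in L}X_v=N^a+Z_{j+1},\qquad N^a=S-\sum_{v\in L\setminus V_a}X_v .
\]
The conditional law of this variable given $X_L=x_L$ is the same for all $a$, and does not depend on $x_{V_a}$. The sets $V_a$ cover $L$, so it does not depend on $x_L$ at all. Dividing generating functions by that of $Z_{j+1}$, we find that $N^a$ is independent of $X_L$, with the same law for every $a$.

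Taking $x_L$ to be all zeros and then all ones shows that $0\le N^a\le\ell-f$. In particular $f\le\ell$. If some $q_a$ is concentrated on $0$, then $f=0$ and $N^a=0$. If fewer than $u$ lists are singletons, then $f\ge j+1-u$, which for $j=t$ contradicts $\ell\le k$. This proves the hypothesis of Theorem \ref{thm:inner} and the first inequality.

For the second, the squared correlation of $X_j$ and $Y'=Z_j+N$ is at least $1/(t-j+1+\ell^2)$. By Pinsker's inequality, $I(X_j;Y')\ge2\operatorname{Var}\E[X_j|Y']$, which is at least half the squared correlation.
\end{proof}

\subsection{An extremal property of the binomial distribution}

To evaluate the converse when $\ell=1$, we show that a sum of fair bits hides one more fair bit at least as well as any other sum of equally many independent bits.

\begin{lem}
\label{lem:binom}
Let $Z$ be a sum of $k\geq1$ independent Bernoulli variables with arbitrary parameters, and let $N$ be an independent fair bit. Then $I(N;Z+N)\ge H_{k+1}-H_k$.
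\end{lem}

\begin{proof}
Let $Y=Z+N$ and $\E Z=kp$. With $B_q\sim\text{Binomial}(k,q)$, define
\[
\varphi(q)=\E\ln(k+1-B_q)-\ln(k+\tfrac12-kq).
\]
We have $I(N;Y)=\frac12D(P_Z\|P_Y)+\frac12D(P_{Z+1}\|P_Y)$. Apply $D(P\|P')\ge\E_P\ln g-\ln\E_{P'}g$ to the two terms, with $g(y)=k+1-y$ and $g(y)=y$ respectively. Among sums of $k$ independent Bernoulli variables with a given mean, the binomial minimizes the expectation of every concave function \cite{H56}. Hence
\[
I(N;Y)\ge\tfrac12\varphi(p)+\tfrac12\varphi(1-p).
\]
When all bits are fair, the two functions $g$ are proportional to the likelihood ratios. So $\varphi(1/2)=H_{k+1}-H_k$, and it suffices to show that $\varphi$ is convex on $[0,1]$.

Frullani's integral and the identity $\E w^{k-B_q}=(w+q(1-w))^k$ give
\[
\E\ln(k+1-B_q)=\ln(k+1)-\sum_{r=1}^kq^r\binom kr\int_0^1\frac{w^{k-r}(1-w)^r}{-\ln w}\,dw .
\]
Thus the coefficient of $q^r$ in the power series of $\varphi$ is positive for $r>k$. For $2\le r\le k$ it equals
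\begin{equation}
\label{eq:coef}
\frac1r\Bigl[\bigl(1+\tfrac1{2k}\bigr)^{-r}-\E\lambda(W_r)\Bigr],
\end{equation}
where $W_r\sim\text{Beta}(k-r+1,r)$ and $\lambda(w)=\frac{1-w}{-\ln w}=\int_0^1w^\theta d\theta$.

The function $\lambda$ is concave and $\E W_r=1-\frac r{k+1}$. So $\E\lambda(W_r)\le1/\beta(\frac r{k+1})$, where
\[
\beta(x)=\frac{-\ln(1-x)}x=\int_0^1\frac{d\theta}{1-\theta x}.
\]
The function $\beta$ is log-convex, being an integral of log-convex functions, and $\beta(0)=1$. Hence $\beta(\frac r{k+1})\ge\beta(\frac2{k+1})^{r/2}$. Finally,
\[
\beta\Bigl(\frac2{k+1}\Bigr)=\frac{k+1}2\ln\frac{k+1}{k-1}\ge(k+1)\Bigl(\frac1k+\frac1{3k^3}\Bigr)\ge\Bigl(1+\frac1{2k}\Bigr)^2 .
\]
So \eqref{eq:coef} is nonnegative. All coefficients of degree at least two are nonnegative, and $\varphi$ is convex.
\end{proof}

\subsection{The sum capacity}

\begin{thm}
\label{thm:adder}
For $W^+_{t,\ell}$, we have $C_\Sigma=0$ if $\ell>k$. If $1=\ell\le k$, then
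\begin{equation}
\label{eq:exact}
C_\Sigma=H_{t+1}-H_{k+1}+H_k .
\end{equation}
If $1\le\ell\le k$, then
\begin{equation}
\label{eq:approx}
C_\Sigma=\frac12\ln(k-\ell+1)+\frac12\ln\frac{t+\ell^2}{k+\ell^2}+O(1),
\end{equation}
where the error is bounded by a constant independent of $t$, $\gamma$ and $\ell$.
\end{thm}

\begin{proof}
The case $\ell>k$ was shown in \cite{KSSB24}, and is also part of Lemma \ref{lem:order}.

\emph{Proof of \eqref{eq:exact}.} Use Lemma \ref{lem:adder-inner}. For $j\le u$, the mutual information is convex in the law of $N$ and invariant under $N\mapsto1-N$. So a fair bit minimizes it, and $J_j\ge H_{t-j+2}-H_{t-j+1}$. For $j>u$ we have $N=0$, so $J_j\ge H_{t-j+1}-H_{t-j}$. These bounds sum to \eqref{eq:exact}.

Conversely, with $A=[t]$ the sum in \eqref{eq:outer-adder} telescopes to
\[
H(Z_1+U_2)-I(U_2;Z_{u+1}+U_2).
\]
A sum of $t+1$ independent Bernoulli variables has entropy at most $H_{t+1}$ \cite{SO81}. The mutual information is at least $H_{k+1}-H_k$ by Lemma \ref{lem:binom}.

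\emph{Proof of \eqref{eq:approx}.} If $Z$ is a sum of independent Bernoulli variables with variance $\theta$, then
\begin{equation}
\label{eq:ent}
H(Z+U_d)=\tfrac12\ln(\theta+d^2)+O(1).
\end{equation}
The upper bound is the usual maximum-entropy bound for integer variables. For the lower bound, $H(Z+U_d)\ge\max\{\ln d,H(Z)\}$, and Fourier inversion gives
\[
\max_z\Pr(Z=z)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\theta(1-\cos x)}dx=O(\theta^{-1/2}).
\]

Put $D=k-\ell+1$. In Lemma \ref{lem:adder-inner}, the last $D$ users have $\ell_j=0$ and contribute at least $H_D=\frac12\ln D+O(1)$. The first $u$ users contribute at least
\[
\sum_{r=k+1}^t\frac1{2(r+\ell^2)}\ge\frac12\ln\frac{t+1+\ell^2}{k+1+\ell^2}.
\]
This proves the lower bound.

For the upper bound, split the sum in \eqref{eq:outer-adder}, with $A=[t]$, into three parts. Let $\theta=\operatorname{Var}Z_{u+\ell}\le D$. By telescoping and \eqref{eq:ent}, the first $u$ and last $D$ terms total at most
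\[
\frac12\ln\Bigl(1+\frac u{\theta+d_1^2}\Bigr)+\frac12\ln(\theta+1)+O(1).
\]
The displayed logarithms have a sum that is increasing in $\theta$, so we may put $\theta=D$. Since $4(D+d_1^2)\ge k+\ell^2$, the result is at most the right side of \eqref{eq:approx}.

It remains to bound the terms with $u<j<u+\ell$ by a constant. Those with $d_j=d$ are consecutive, and there are at most $d$ of them. If $T$ is the sum of their inputs, they total at most $I(T;T+U_d)=H(T+U_d)-\ln d$.

Shift $T$ by an integer so that $|\E T|\le1/2$. Then $\E T^2\le d/2$. Let $\rho(y)$ be the distance from $y$ to $[0,d-1]$. We have $\E\rho(T+U_d)\le\E T^2/d\le1/2$. Comparing with the law proportional to $e^{-\rho(y)/\sqrt d}$ gives
\[
H(T+U_d)\le\ln(d+2\sqrt d)+\frac1{2\sqrt d}\le\ln d+\frac3{\sqrt d}.
\]
The sum of $3/\sqrt d$ over all powers of two is finite.
\end{proof}

\begin{cor}
For $W^+_{2,1}$ and $\gamma=1/2$, the sum capacity is $\frac52-\frac34\log_23\approx1.311$ bits, and the capacity region is not convex.
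\end{cor}

\begin{proof}
The value is \eqref{eq:exact}. In bits, the two orderings show that $(\frac32-\frac34\log_23,\,1)$ and its mirror image lie in $\mathscr C^+$. Both coordinates of their midpoint exceed $0.65$. But \eqref{eq:outer-adder} with $A=\{1\}$ shows that every positive achievable pair has a coordinate at most $\max I(X;X+U_2)=1/2$.
\end{proof}

For comparison, this channel has sum capacity $1.5$ bits with no adversary. If both messages had to be corrected, an i.i.d.\ fair state would limit the sum rate to $H_3-H_1\approx0.811$ bits, even with shared randomness. The corollary also strengthens the observation in \cite{KSSB24} that plain concatenation can fail: no coding scheme achieves the time-sharing line between these two optimal points.

\section{Gaussian Channel Case Study}
\label{sec:gauss}

Let $\mathscr O$ be the union, over all orderings, of the sets of nonnegative tuples satisfying \eqref{eq:outer-gauss} for every $A$.

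\begin{thm}
\label{thm:gauss}
For the Gaussian AV-MAC, $\mathscr C^+\subseteq\mathscr O$, and $\mathscr C^+$ is empty if $\tau^*<\Lambda$. If $\tau^*>\Lambda$, then
\begin{equation}
\label{eq:gauss-sum}
C_\Sigma=\max_{\text{orderings}}\ \sum_{j=1}^t\C\Bigl(\frac{P_j}{P_{>j}+\sigma^2+(\Lambda-\tau_j)^+}\Bigr),
\end{equation}
and for every $R\in\mathscr O$ there is $R^*\in\mathscr C^+$ with $\sum_j(R_j-R_j^*)^+\le t\ln2$.
\end{thm}

\begin{proof}
The first sentence and the upper bound in \eqref{eq:gauss-sum} follow from Lemma \ref{lem:order} and Theorem \ref{thm:outer}. For the lower bound, use Theorem \ref{thm:layers} with one layer per user and $o(b)=b$.

Now let $R\in\mathscr O$, and fix an ordering for which \eqref{eq:outer-gauss} holds. Let $\lambda$ be the measure $dx/(2x)$ on $(0,\infty)$, and let $\mathcal I_j=[\nu_j,\nu_j+P_j]$. The $j$th term of \eqref{eq:outer-gauss} is at most $\frac12\ln2$ plus the measure of the possibly empty interval
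\[
\Bigl(\nu_j+\sum_{h\in A,\,h>j}P_h,\ \ \nu_j+P_j\Bigr]\subseteq\mathcal I_j .
\]
These intervals are disjoint for different $j\in A$, because $\nu_j$ is nonincreasing. So $R_j'=(R_j-\frac12\ln2)^+$ satisfies
\[
\sum_{j\in A}R'_j\le\lambda\Bigl(\bigcup_{j\in A}\mathcal I_j\Bigr)\quad\text{for all }A.
\]
Apply the fractional form of Hall's theorem to the pieces cut out by the endpoints of the $\mathcal I_j$. It gives disjoint finite unions of intervals $\mathcal T_j\subseteq\mathcal I_j$ with $\lambda(\mathcal T_j)=R_j'$.

For each interval $[\alpha,\beta]$ of $\mathcal T_j$ of positive length, give user $j$ a layer of power $\beta-\alpha$. Arrange these layers from right to left. Put any unused power of each user in an extra layer before all of them.

For the layer $b$ belonging to $[\alpha,\beta]$, we have $Q_{>b}\le\alpha$. We also have $\nu:=\nu_{j(b)}\le\alpha$, since user $j(b)$ owns this interval or one to its left. Theorem \ref{thm:layers} allows this layer any positive rate below
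\[
\C\Bigl(\frac{\beta-\alpha}{\alpha+\nu}\Bigr)=\int_\alpha^\beta\frac{dx}{2(x+\nu)} .
\]
Compared with their $\lambda$-measure, all layers with the same value of $j(b)$ together lose at most
\[
\int_\nu^\infty\Bigl(\frac1{2x}-\frac1{2(x+\nu)}\Bigr)dx=\frac12\ln2.
\]
There are at most $t$ such values. Adding the loss of at most $\frac t2\ln2$ from $R$ to $R'$ completes the proof.
\end{proof}

\begin{example}
Let $t=2$, $\gamma=1/2$ and $P_1=P_2=P$, with $P<\Lambda<2P$. The adversary can forge either user, so correcting both is impossible at positive rates. Nevertheless,
\[
C_\Sigma=\C\Bigl(\frac P{P+\sigma^2+\Lambda}\Bigr)+\C\Bigl(\frac P{\sigma^2+\Lambda-P}\Bigr).
\]
The first user is always decoded to a short list. If it is ambiguous, the receiver subtracts the forgery along with the genuine codeword, and the second user faces an adversary of power only $\Lambda-P$.
\end{example}

\section{Conclusion}
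\label{sec:conclusion}

We gave a converse and a forgery cancellation scheme for $\gamma$ partial correction. Together they determine the sum capacity of $W^+_{t,1}$, and that of the Gaussian AV-MAC when $\tau^*\ne\Lambda$. They also give constant-gap descriptions of the sum capacity of every $W^+_{t,\ell}$ and, when $\tau^*>\Lambda$, of the Gaussian region of positive rates.

Several questions remain. At $\tau^*=\Lambda$ we have proved only the outer bound. We have not determined the exact sum capacity of $W^+_{t,\ell}$ for $\ell\ge2$, nor the exact capacity region of either channel. We also do not claim that Theorem \ref{thm:inner} is tight for general finite channels, where joint decoding or superposition may do better.

\begin{thebibliography}{99}
\bibitem{J81} J.-H. Jahn, ``Coding of arbitrarily varying multiuser channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{G90} J. A. Gubner, ``On the deterministic-code capacity of the multiple-access arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.
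\bibitem{AC99} R. Ahlswede and N. Cai, ``Arbitrarily varying multiple-access channels, Part I: Ericson's symmetrizability is adequate, Gubner's conjecture is true,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{PS19} U. Pereg and Y. Steinberg, ``The capacity region of the arbitrarily varying MAC: With and without constraints,'' arXiv:1901.00939.
\bibitem{CN88} I. Csisz\'ar and P. Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{KK18} O. Kosut and J. Kliewer, ``Authentication capacity of adversarial channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018.
\bibitem{CDS26} M. Cai, C. Deppe, and N. Sangwan, ``Communication with adversarial users: Byzantine models in multi-user information theory,'' arXiv:2611.01678.
\bibitem{BGKKY20} A. Beemer, E. Graves, J. Kliewer, O. Kosut, and P. Yu, ``Authentication and partial message correction over adversarial multiple-access channels,'' in \emph{Proc. IEEE Conf. Commun. Netw. Security}, 2020.
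\bibitem{KSSB24} D. Koepke, M. Schnell, M. St.Pierre, and A. Beemer, ``Authenticated partial correction over AV-MACs: toward characterization and coding,'' arXiv:2407.17582.
\bibitem{CN91} I. Csisz\'ar and P. Narayan, ``Capacity of the Gaussian arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{H97} B. L. Hughes, ``The smallest list for the arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{HK19} F. Hosseinigoki and O. Kosut, ``List-decoding capacity of the Gaussian arbitrarily-varying channel,'' \emph{Entropy}, vol. 21, 2019.
\bibitem{N13} S. Nitinawarat, ``On the deterministic code capacity region of an arbitrarily varying multiple-access channel under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{C16} N. Cai, ``List decoding for arbitrarily varying multiple access channel revisited: List configuration and symmetrizability,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
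\bibitem{JR04} S. Janson and A. Ruci\'nski, ``The deletion method for upper tail estimates,'' \emph{Combinatorica}, vol. 24, 2004.
\bibitem{A82} R. Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 7, 1982.
\bibitem{S78} H. Sato, ``On degraded Gaussian two-user channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{JV10} J. Jose and S. Vishwanath, ``Sum capacity of $K$ user Gaussian degraded interference channels,'' arXiv:1004.2104.
\bibitem{T11} D. Tuninetti, ``$K$-user interference channels: General outer bound and sum-capacity for certain Gaussian channels,'' arXiv:1102.3235.
\bibitem{RU96} B. Rimoldi and R. Urbanke, ``A rate-splitting approach to the Gaussian multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{ETW08} R. Etkin, D. Tse, and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
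\bibitem{AGK76} R. Ahlswede, P. G\'acs, and J. K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 34, 1976.
\bibitem{LHV} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129.
\bibitem{B82} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.
\bibitem{H56} W. Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol. 27, 1956.
\bibitem{SO81} L. A. Shepp and I. Olkin, ``Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution,'' in \emph{Contributions to Probability}. Academic Press, 1981.
\end{thebibliography}

\end{document}
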